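# Message Lower Bounds for Alleviating Over-squashing within a Hop Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Shortest path message passing neural networks (SP-MPNNs) alleviate over-squashing by linking all nodes within $k$ hops, which can take $n^2$ messages on an $n$-node graph. We study whether sparser architectures with the same hop budget can have the same effect. For $\log n\ll k\le n^{o(1)}$, we construct graphs of maximum degree three that give two lower bounds.

First, consider any stack of layers whose radii sum to at most $k$, with width at most $n^{1-\varepsilon}$, at most $n^{2-\varepsilon}$ communicating node pairs per layer, and layer-to-layer Jacobian norms at most $n^{\varepsilon/4}$. Its sensitivity is $2^{-\Omega(\varepsilon k)}$ on $n^{2-o(1)}$ pairs at distance $k$, whereas one SP-MPNN layer achieves $1/n$.

Second, consider any network with $s\ge n$ scalar messages, normalized absolute derivatives and $k$-hop receptive fields. Even with virtual nodes and unlimited depth, its sensitivity is at most $s/n^{3-o(1)}$ on $n^{2-o(1)}$ pairs at distance $k$. On those pairs, this trade-off is attained at every cost exponent from linear to quadratic.

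## 1 Introduction

Message passing neural networks (MPNNs) move information one edge at a time. The influence of a distant node on a representation can therefore become very small, a phenomenon known as *over-squashing* [2]. It is commonly measured by the Jacobian of one node's final state with respect to another node's input [3, 4].

Abboud, Dimitrov and Ceylan [1] address this with SP-MPNNs, which aggregate directly from every shortest path neighborhood up to radius $k$. Their analysis replaces a Jacobian estimate that decays with the distance $r$ by one that decays with $\lceil r/k\rceil$. The price is a worst-case quadratic number of messages per layer.

It is natural to hope that this price can be avoided by learning which messages to send, widening the states, or sharing partial aggregates. The standard examples do not decide the matter. On a path, an MPNN with suitably directed weights loses no signal. On a regular tree, the $k$-hop ball is exponentially large, so an SP-MPNN dilutes the signal too.

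We show that a nearly quadratic price is necessary in the worst case, for stable or normalized architectures that respect the hop budget. The architecture and all its weights may be tailored to the graph. We prove the following, for radii $\log n\ll k\le n^{o(1)}$:

- **Stacks of layers.** Stable stacks with total radius $k$, polynomially sublinear width and polynomially subquadratic communication can be forced to have sensitivity $2^{-\Omega(k)}$. Ordinary MPNNs already achieve $4^{-k}$. A stretched exponential bound persists with about $k^{0.99}$ spare hops (Theorem 1).
- **Arbitrary wiring.** Normalized networks with $k$-hop receptive fields and $s\ge n$ wires can be forced to have sensitivity at most $s/n^{3-o(1)}$. Coming within a factor $K$ of an SP-MPNN thus takes $n^{2-o(1)}/K$ wires, for $K$ up to $n^{1-\varepsilon}$ (Theorem 2).
- **Tightness.** On our hard pairs, the first bound (without spare hops) is tight up to a constant factor in the exponent. The second is tight up to a factor $n^{o(1)}$ (Proposition 1).

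The proofs are given in the appendix.

## 2 Message Passing within a Hop Budget

Graphs are simple and undirected, $\rho$ is the shortest path distance, $[m]=\{1,\dots,m\}$, and logarithms are binary. Derivatives are taken at an arbitrary fixed input at which all operations are differentiable.

Our reference model is the width-one SP-MPNN layer
$$h'_u=\frac1n\sum_{i=0}^{k}\ \sum_{v:\,\rho(u,v)=i}h_v .$$
It has $\partial h'_u/\partial h_v=1/n$ whenever $\rho(u,v)\le k$. We compare it with two classes of architectures.

**Stacks.** A *stack* computes $\mathbf h^{(t)}=F_t(\mathbf h^{(t-1)})$ for $t\in[T]$, where each node holds a vector and the maps $F_t$ are arbitrary.

- Its *width* is the largest dimension of a node state.
- A *link* of layer $t$ is a pair $(v,u)$ with $\partial\mathbf h_u^{(t)}/\partial\mathbf h_v^{(t-1)}\ne0$.
- The *radius* $k_t$ of layer $t$ is the largest distance spanned by one of its links. The *reach* is $k_1+\dots+k_T$.

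Fix either the $\ell_2$ or the $\ell_\infty$ operator norm. A stack is *$\Lambda$-stable* if $\|\partial\mathbf h^{(t')}/\partial\mathbf h^{(t)}\|\le\Lambda$ for all $t<t'$. Its *sensitivity* on $(v,u)$ is $\|\partial\mathbf h_u^{(T)}/\partial\mathbf h_v^{(0)}\|$.

Stacks allow attention, signed weights, residual connections and any sparsification of multi-hop layers. Stability says that gradients do not explode.

**Networks.** A *network* is a directed acyclic graph of scalar gates, with one input gate and one output gate for each graph node. Other gates need not belong to any node. Each *wire* carries one scalar message. The network is *$k$-local* if input $v$ has a directed path to output $u$ only when $\rho(u,v)\le k$.

Weight each wire by the absolute value of the corresponding partial derivative. Let $P_{uv}$ be the sum, over all paths from input $v$ to output $u$, of the product of the weights. By the chain rule, $P_{uv}$ bounds the *sensitivity* on $(v,u)$, that is, the absolute derivative of output $u$ with respect to input $v$. The *gain* is
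$$\Gamma=\frac1n\sum_{u,v}P_{uv},$$
and the network is *normalized* if $\Gamma\le1$. This holds if the incoming weights sum to at most one at every gate. It also holds for products of nonnegative matrices of spectral norm at most one, such as the normalized hop adjacency matrices of [1].

The reference layer is a 1-stable stack of reach at most $k$, and also a normalized $k$-local network. Restrictions of both kinds are needed for a lower bound. Without a bound on scale, one can multiply the outputs by a large constant. Without a hop budget, a global mean gives sensitivity $1/n$ with $2n$ wires.

## 3 Graphs with Many Crossing Shortest Paths

We need sparse graphs in which almost quadratically many pairs have unique shortest paths, and no two of these paths stay together for long. We use a variant of the constructions in [6, 7, 8], which rest on Behrend's spheres [5].

Let $k=k(n)\ge5\log n$ satisfy $\log k=o(\log n)$, let $n$ be large, and put
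$$b=\big\lfloor(\log n/\log k)^{1/3}\big\rfloor,\qquad L=\big\lfloor n^{(1-3/b)/b^2}\big\rfloor .$$
Let $\Sigma$ be a largest set of vectors in $[L]^b$ of equal Euclidean norm. By strict convexity,
$$z_1+\dots+z_m=mz\ \text{ with }z,z_1,\dots,z_m\in\Sigma\quad\Longrightarrow\quad z_1=\dots=z_m=z.\tag{1}$$
Choose $Z\subseteq\Sigma$ with $|Z|=2^d\ge|\Sigma|/8$, and integers $j\ge2$ and $h$ with $jb(2d+1)<h\le k$. A *position* is an element of $Q=([(j+1)L]^b)^b$, viewed as $b$ *blocks* of $b$ coordinates. The graph $G(Z,j,h)$ is built as follows.

1. For each level $\tau\in\{0,\dots,jb\}$ and each $x\in Q$, create an edge, the *junction* $(\tau,x)$, with a left and a right end.
2. If $\tau<jb$, make the right end the root of a complete binary tree of depth $d$, with leaves labeled by $Z$. If $\tau>0$, do the same at the left end.
3. For $\tau<jb$, let $c=1+(\tau\bmod b)$. Suppose that adding $z\in Z$ to block $c$ of $x$ gives $x'\in Q$. Identify leaf $z$ of the right tree of $(\tau,x)$ with leaf $z$ of the left tree of $(\tau+1,x')$. We call this a *step*.
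4. Attach a path of length $h-jb(2d+1)-1$ to the left end of $(0,x)$. Its far end is the *source* $x$. The right end of $(jb,y)$ is the *target* $y$.

The maximum degree is three. A source $x$ and a target $y$ form a *straight pair* if $y=x+jz$ for some $z\in Z^b$.

**Lemma 1.** *The construction has the following properties.*

*(a) We have $b,d\to\infty$ and $n^{1-o(1)}\le|Z|^b\le n$. The graph has at most $n/(4k^2)$ nodes and $n^{2-o(1)}$ straight pairs.*

*(b) If source $x$ and target $y$ are within distance $h$, then each block of $y-x$ is a sum of $j$ elements of $Z$. Each straight pair is at distance exactly $h$ and has a unique shortest path.*

*(c) If $j$ is the largest integer with $jb(2d+1)<h$, then two nodes at distance at least $5\log n$ lie together on the shortest path of at most one straight pair.*

Below, we either subdivide all edges into at most $k$ edges each, or delete some junction edges at level $b$. We then *complete* the graph. We chain its components by paths of length $k+1$ and add a pendant path to reach exactly $n$ nodes, attaching all these paths at distinct tree leaves.

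Every component contains a whole tree, so enough leaves are available. Subdividing and chaining each multiply the number of nodes by at most $2k$, so (a) leaves enough room. The result is connected and has maximum degree three. Completion creates no new path of length at most $k$ between existing nodes.

## 4 Limits of Sparse Message Passing

### 4.1 Information Propagation in Stacks

**Theorem 1.** *Let $k=k(n)$ and $\sigma=\sigma(n)\ge0$ be integers such that $\mu=2\sigma+1$ divides $k$, $\mu\log n=o(k)$, and $\log k=o(\log n)$. There are connected $n$-node graphs of maximum degree three, each with a set $\Pi$ of $n^{2-o(1)}$ pairs at distance $k$, such that the following holds for every fixed $\varepsilon\in(0,1]$ and all large $n$.*

*Every $n^{\varepsilon/4}$-stable stack with reach at most $k+\sigma$, width at most $n^{1-\varepsilon}$, and at most $n^{2-\varepsilon}$ links per layer has sensitivity at most*
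$$2^{-\varepsilon k/(50\mu)}$$
*on all but an $o(1)$ fraction of $\Pi$.*

Consider $\sigma=0$. On any graph of maximum degree three, $k$ rounds with the normalized adjacency matrix (with self-loops) give sensitivity at least $4^{-k}$ on all pairs within distance $k$. Hence, raising the width from $1$ to $n^{0.99}$ and the links from $O(n)$ to $n^{1.99}$ can improve only the base of the exponential in the worst case. With $n^2$ links, the sensitivity jumps to $1/n$.

### 4.2 Information Propagation under Arbitrary Wiring

The proof of Theorem 1 uses the fact that a signal must stay near its shortest path. A network with virtual nodes has no such obligation. On $G(Z,j,h)$, it can add $jz_c$ to each block $c$ in turn. This serves all straight pairs with $n^{1+o(1)}$ wires and sensitivity at least $1/n$.

To defeat every such shortcut, we thin the graph twice. We choose $Z$ at random, and then delete a random set of middle junctions.

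**Theorem 2.** *Let $k=k(n)\ge5\log n$ with $\log k=o(\log n)$. There are connected $n$-node graphs of maximum degree three, each with a set $\Pi$ of $n^{2-o(1)}$ pairs at distance $k$, such that every $k$-local network with gain $\Gamma$ and at most $s$ wires, where $s\ge n$, satisfies*
$$P_{uv}\le\frac{\Gamma\, s}{n^{3-o(1)}}$$
*for all but an $o(1)$ fraction of the pairs $(v,u)\in\Pi$. The $o(1)$ terms do not depend on the network.*

In particular, a normalized $k$-local network of nearly linear size has sensitivity at most $n^{-2+o(1)}$ on these pairs.

The theorem also has a circuit formulation. Call an OR circuit *$K$-ambiguous* if it has at most $K$ paths from any input to any output.

**Corollary 1.** *There are $n\times n$ Boolean matrices with OR circuits of $O(n)$ wires such that, for every fixed $\varepsilon>0$ and $1\le K\le n^{1-\varepsilon}$, every $K$-ambiguous OR circuit for them has at least $n^{2-o(1)}/K$ wires.*

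Abboud et al. [1] observe that adjacency powers count some nodes many more times than others. These results show that heavy overcounting can be unavoidable for any cheap summation scheme that reaches exactly the $k$-hop balls.

### 4.3 Tightness

**Proposition 1.** *(a) On the graphs of Theorem 1 with $\sigma=0$, some stack with reach $k$, width at most $n^{1-\varepsilon}$ and at most $n$ links per layer is 1-stable in $\ell_\infty$ and has sensitivity at least $2^{-(\varepsilon/2+o(1))k}$ on all of $\Pi$.*

*(b) On the graphs of Theorem 2, for every fixed $\gamma\in[1,2]$, some normalized $k$-local network with at most $n^{\gamma+o(1)}$ wires has sensitivity at least $n^{\gamma-3-o(1)}$ on all of $\Pi$.*

This is tightness on the sets $\Pi$. We do not claim these upper bounds for all pairs or for all graphs.

## 5 Related Work

Alon and Yahav [2] identified over-squashing. Topping et al. [3] and Di Giovanni et al. [4] bound Jacobians through powers of a given propagation matrix, and [1] applies this approach to shortest path neighborhoods. Our bounds instead range over all propagation rules within a resource budget. Saving work by sharing partial aggregates is studied algorithmically by Jia et al. [9] and by Porter and Wootters [10].

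The geometry of Section 3 is not new. Hesse [6] used unique paths that alternate between blocks to prove lower bounds for shortcut edges. Abboud and Bodwin [7] used almost quadratically many such paths, together with edge subdivision, to handle additive error in spanners. Kosowski, Uznański and Zuzic [8] used a closely related degree-three graph for hub labelings, and deleted middle nodes to encode information in distances. Theorem 1 turns this geometry into a Jacobian bound for arbitrary layers. Bernstein et al. [11] showed that auxiliary vertices defeat the earlier shortcut constructions. Theorem 2 faces the same difficulty, and Lemma 3 is the new ingredient that handles it in our setting.

The closest circuit result we know is due to Find et al. [12]. They give matrices with linear-size OR circuits that need $\Omega(n^{3/2}/\log^2n)$ wires when $K=1$, and conjecture a gap of $n^{1-o(1)}$. Corollary 1 has a gap of that order for every $K=n^{o(1)}$, and a polynomial gap up to $K=n^{1-\varepsilon}$. Theorem 2 further allows real weights. The decomposition in its proof is a weighted extension of the rectangle method of Nechiporuk, Mehlhorn and Pippenger (see [12, 13]). That method alone cannot give our bound, since it applies to OR circuits as well.

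## 6 Summary and Outlook

For $\log n\ll k\le n^{o(1)}$, the quadratic cost of shortest path message passing is necessary in the worst case, up to a factor $n^{o(1)}$, for the sensitivity it provides. This holds among stable stacks of reach $k$, counting links and state coordinates, and among normalized $k$-local networks.

Our bounds do not address constant $k$, typical graphs, or models with global readout. We also leave open whether arbitrary normalized $k$-local networks with $n^{2-\varepsilon}$ wires can be forced to have superpolynomially small sensitivity.

## A Proof of Lemma 1

**(a)** The assumptions give $b\to\infty$, $b^3\le\log n$ and $k^{b^2}\le n^{1/b}$. They also give $L\ge b$ and $n^{1-o(1)}\le L^{b^2}\le n^{1-3/b}$.

Squared norms in $[L]^b$ take at most $bL^2$ values, so $L^{b-3}/8\le|Z|\le L^b$. Thus $n^{1-o(1)}\le|Z|^b\le n$. It follows that $bd=(1-o(1))\log n$ and $d\to\infty$.

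Since $j+1\le k$, we have $|Q|\le n^{1-2/b}$. Also $|Z|\le n^{1/b}$. The number of nodes is at most
$$5k|Q||Z|\le5kn^{1-1/b}\le n/(4k^2).$$
Every $x\in([L]^b)^b$ and $z\in Z^b$ give a straight pair, so there are $n^{2-o(1)}$ such pairs.

**(b)** The nodes fall into layers $0,\dots,h$, with sources in layer $0$, targets in layer $h$, and edges only between consecutive layers. A source–target path of length at most $h$ must advance at every edge. It therefore follows a sequence of steps, $j$ in each block.

For a straight pair $(x,x+jz)$, (1) forces every step in block $c$ to equal $z_c$. These steps stay inside the box $Q$, so exactly one such path exists.

**(c)** If two nodes lie on the paths of two straight pairs, then the segments between them coincide. Otherwise, exchanging segments would contradict uniqueness.

By the maximality of $j$, the path attached at a source is shorter than $b(2d+1)$. Since $(2b+1)(2d+1)\le5\log n$ for large $n$, the common segment contains $b+1$ consecutive junctions. Their positions determine each block of $z$, and then $x$. ∎

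## B Proof of Theorem 1

Put $h=k/\mu$, take any admissible $Z$, and let $j$ be maximal. Since $h/\log n\to\infty$, we have $j\ge2$. Subdivide each edge of $G(Z,j,h)$ into $\mu$ edges and complete the graph. Call the nodes of $G(Z,j,h)$ *original*, and let $\Pi$ be the set of straight pairs.

Consider a stack as in the theorem. Write $\Lambda=n^{\varepsilon/4}$ and $K_t=k_1+\dots+k_t$. We may assume $K_T\ge k$, since otherwise all sensitivities on $\Pi$ vanish. For $\pi=(v,u)\in\Pi$, define
$$S_t(\pi)=\{p:\ \rho(v,p)\le K_t,\ \ \rho(p,u)\le k+\sigma-K_t\}.$$
Every nonzero term in the chain rule for $\partial\mathbf h_u^{(T)}/\partial\mathbf h_v^{(0)}$ passes through a node of $S_t(\pi)$ at time $t$. Put $R=\mu(5\log n+2)$.

**Claim.** *If $K_{t'}-K_t\ge R$, then the sets $S_t(\pi)\times S_{t'}(\pi)$, for $\pi\in\Pi$, are pairwise disjoint.*

Let $p\in S_t(\pi)$. There is a $v$–$u$ walk through $p$ of length at most $k+\sigma$. All $v$–$u$ paths have length divisible by $\mu>\sigma$. The walk therefore contains the unique shortest path and at most $\sigma$ other edges.

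Those other edges can meet the shortest path only at original nodes. Also, every node on that path is within distance $\sigma$ of an original node on it. In either case, $p$ is within distance $\sigma$ of an original node $\hat p$ on the shortest path. Original nodes are at least $2\sigma+1$ apart, so $\hat p$ depends on $p$ alone.

Since $K_t-\sigma\le\rho(v,p)\le K_t$, we have
$$K_t-2\sigma\le\rho(v,\hat p)\le K_t+\sigma.$$
For $p'\in S_{t'}(\pi)$, this gives $\rho(\hat p,\hat p')\ge R-3\sigma\ge5\mu\log n$. By Lemma 1(c), $(p,p')$ determines $\pi$. This proves the claim.

**Some layer has radius at least $R$.** By the claim, each link of that layer contributes to at most one pair of $\Pi$. All but $n^{2-\varepsilon}=o(|\Pi|)$ pairs then have sensitivity zero.

**All layers have radius below $R$.** Group consecutive layers greedily into $q$ groups of total radius in $[R,2R)$, followed by a possibly empty remainder of total radius below $R$. Then
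$$q\ge\frac{k}{2R}-1=(1-o(1))\frac{k}{10\mu\log n},$$
and in particular $q\to\infty$.

Let $B_i$ be the Jacobian of group $i$, running from time $t$ to time $t'$. Let $B_{i,\pi}$ be its submatrix with columns at the nodes of $S_t(\pi)$ and rows at the nodes of $S_{t'}(\pi)$. By the chain rule, the sensitivity on $\pi$ is at most $\Lambda\prod_{i=1}^q\|B_{i,\pi}\|$, where the factor $\Lambda$ accounts for the remainder.

For fixed $i$, these submatrices have no entries in common, and $B_i$ has at most $n^{2-\varepsilon}$ rows. Hence
$$\sum_{\pi\in\Pi}\|B_{i,\pi}\|^2\le\Lambda^2n^{2-\varepsilon}.\tag{2}$$
Indeed, in $\ell_2$ the sum is at most the squared Frobenius norm of $B_i$, and each row has Euclidean norm at most $\Lambda$. In $\ell_\infty$, each term is at most $\Lambda$ times the sum of the absolute entries of $B_{i,\pi}$, and each row of $B_i$ has absolute sum at most $\Lambda$.

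By (2) and the AM–GM inequality, the average of $\big(\prod_i\|B_{i,\pi}\|^2\big)^{1/q}$ over $\Pi$ is at most
$$\delta=\Lambda^2n^{2-\varepsilon}/|\Pi|=n^{-\varepsilon/2+o(1)}.$$
By Markov's inequality, all but a $1/\log n$ fraction of $\Pi$ have sensitivity at most
$$\Lambda(\delta\log n)^{q/2}=n^{-(\varepsilon/4-o(1))q}\le2^{-(\varepsilon/40-o(1))k/\mu}.$$
For large $n$, this is at most $2^{-\varepsilon k/(50\mu)}$. ∎

**Remark.** Inequality (2) does not use the bound on links. Take $\sigma=0$ and a stack of $q$ full SP-MPNN layers, each of radius $k/q\ge6\log n$, with the same width and stability bounds. Treating each layer as a group gives sensitivity at most $n^{-(\varepsilon/4-o(1))q}$ on almost all of $\Pi$. Under these assumptions, no choice of aggregation and combination functions removes the exponential dependence on $q$ in the estimate of [1].

## C Proof of Theorem 2

We first thin the graph so that any set of sources and set of targets that are mutually within distance $k$ span few straight pairs. We then decompose $P$ into rectangles of this kind. Let $D=\lceil2\log n\rceil$.

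### C.1 Thinning the Graph

**Lemma 2.** *Let $F$ be an edge-colored bipartite graph with at most $n$ vertices per side. Keep each color independently with probability $1/2$. With probability $1-o(1)$, every induced subgraph whose edges have distinct colors, all of them kept, has at most $D$ times as many edges as vertices.*

*Proof.* There are at most $(2n)^m$ vertex sets of size $m$. Any fixed set of more than $Dm$ colors is kept with probability at most $n^{-2m}$. The failure probability is therefore at most $\sum_{m\ge1}(2/n)^m=o(1)$. ∎

**Choosing the steps.** Apply Lemma 2 to two copies of $[3L]^b$, joining $x$ to $y$ with color $z$ when $y-x=2z$ and $z\in\Sigma$. With high probability, at least $|\Sigma|/4$ colors are kept. Fix an outcome with both properties. Choose a set $Z$ of kept colors whose size is a power of two and at least $|\Sigma|/8$.

For $A,B\subseteq[3L]^b$, let $H(A,B)$ be the induced subgraph and $e(A,B)$ its number of edges. We claim that
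$$B-A\subseteq Z+Z\quad\Longrightarrow\quad e(A,B)\le D(|A|+|B|).\tag{3}$$
An edge of color $z$ has $2z\in Z+Z$, so $z\in Z$ by (1), and $z$ is kept. Suppose that edges $(x,y)$ and $(x',y')$ both have color $z$. Then $4z=(y-x')+(y'-x)$ is a sum of four elements of $Z$. By (1), $y-x'=2z$, so the two edges coincide. The colors are thus distinct, and (3) follows.

**Deleting junctions.** Start with $G(Z,2,k)$. Apply Lemma 2 to the bipartite graph of straight pairs, coloring $(x,x+2z)$ by its midpoint $x+z$. In expectation, half of the pairs have a kept color. So at least a quarter do with probability at least $1/3$. Fix an outcome in which this and the conclusion of Lemma 2 both hold.

Delete the junction edge $(b,w)$ for each color $w$ that is not kept, and complete the graph. Let $\Pi$ consist of the straight pairs with a kept midpoint, so that $|\Pi|=n^{2-o(1)}$. By Lemma 1(b), a straight pair is now within distance $k$ exactly when it belongs to $\Pi$.

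Put $D^*=D(4D)^b$. Since $b\le(\log n)^{1/3}$, we have $D^*=n^{o(1)}$.

**Lemma 3.** *Let $A$ be a set of sources and $B$ a set of targets such that all pairs in $A\times B$ are within distance $k$. Then*
$$|\Pi\cap(A\times B)|\le D^*(|A|+|B|).$$

*Proof.* Assume both sets are nonempty, and let $A_c,B_c$ be their projections to block $c$. Lemma 1(b) gives $B_c-A_c\subseteq Z+Z$. By (3), every nonempty induced subgraph of $H_c=H(A_c,B_c)$ has a vertex of degree at most $2D$.

Remove such vertices one at a time, and let each edge be *owned* by the endpoint removed first. Label an edge by the side of its owner and by its rank among that owner's edges. There are at most $4D$ labels. Within one label, every vertex on the owners' side has degree at most one. The edges of that label therefore form vertex-disjoint stars.

Fix one label in each block. For each choice of one star of that label in each block, let $A'\subseteq A$ and $B'\subseteq B$ consist of the elements whose blocks all lie in the chosen stars, on their respective sides. Different choices give disjoint sets $A'$ and disjoint sets $B'$.

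A star is complete bipartite, so every pair in $A'\times B'$ is straight. These pairs are within distance $k$, so their midpoints are kept. The midpoints are also distinct: in each block one endpoint is the fixed center of the star, and the midpoint determines the other. By our second application of Lemma 2,
$$|A'||B'|\le D(|A'|+|B'|).$$

Summing over the choices of stars gives at most $D(|A|+|B|)$ pairs. Every pair of $\Pi\cap(A\times B)$ is counted for one of the at most $(4D)^b$ choices of labels. ∎

### C.2 Decomposing the Network

Restrict $P$ to target rows and source columns. Its entries sum to at most $\Gamma n$, and it vanishes on pairs at distance greater than $k$. Put
$$m=\max\Big\{1,\Big\lfloor\frac{|\Pi|}{D^*s\log n}\Big\rfloor\Big\}\ \ge\ \frac{|\Pi|}{2D^*s\log n}.$$
We show that $P=P'+E$, where $P'$ is a nonnegative combination of indicators of $m\times m$ rectangles, and $E\ge0$ is nonzero on at most $4|\Pi|/\log n$ pairs of $\Pi$. For $m=1$, take $E=0$. Now assume $m\ge2$.

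Every nonnegative vector *splits* into a nonnegative combination of indicators of $m$-sets and a nonnegative *remainder* with fewer than $m$ nonzero entries. To obtain the split, repeatedly choose $m$ positive entries and subtract their minimum from each.

We compute $P$ by giving each gate a vector indexed by the sources. Initially, this is a unit vector at each source input and zero elsewhere. Process the wires so that all wires into a gate precede all wires out of it. A wire $e$ from $g$ to $g'$ with weight $w_e$ adds $w_e$ times the vector of $g$ to that of $g'$.

Alongside, maintain a remainder $r_g$ at each gate, initially equal to its vector. When processing $e$, split $r_{g'}+w_er_g$. Call the first part $\beta_e$, and make the remainder the new $r_{g'}$. Then $\beta_e$ has fewer than $2m$ nonzero entries. By induction, the vector of every gate $g$ is $r_g$ plus a nonnegative combination of the vectors $\beta_e$. At the end,
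$$P=E_0+\sum_e\alpha_e\beta_e^{\top},$$
where $\alpha_e\ge0$, and $E_0\ge0$ has fewer than $m$ nonzero entries per row.

Split each $\alpha_e$ as $\alpha'_e+\alpha''_e$, with remainder $\alpha''_e$, and set
$$P'=\sum_e\alpha'_e\beta_e^\top,\qquad E=E_0+\sum_e\alpha''_e\beta_e^\top .$$
Then $P'$ has the required form. All terms are nonnegative, so their supports lie in the support of $P$.

The support of $\alpha''_e\beta_e^\top$ is a rectangle with fewer than $m$ rows and fewer than $2m$ columns. By Lemma 3, it contains at most $3D^*m$ pairs of $\Pi$. Since $s\ge n$, the number of pairs of $\Pi$ on which $E$ is nonzero is at most
$$mn+3D^*ms\le4|\Pi|/\log n.$$

It remains to bound $P'$. By Lemma 3, at most a $2D^*/m$ fraction of each of its rectangles lies in $\Pi$. The entries of $P'$ on $\Pi$ therefore sum to at most $2D^*\Gamma n/m$. By Markov's inequality, all but a $5/\log n$ fraction of the pairs $(v,u)\in\Pi$ satisfy
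$$P_{uv}=P'_{uv}\le\frac{2D^*\Gamma n\log n}{m|\Pi|}\le\frac{4(D^*\log n)^2\,\Gamma ns}{|\Pi|^2}=\frac{\Gamma s}{n^{3-o(1)}}.\qquad∎$$

## D Proof of Corollary 1

In a graph from Theorem 2, take the matrix recording which source–target pairs are within distance $k$, and pad it with zeros to size $n\times n$. Directing the layered part of the graph from sources to targets gives an OR circuit for it with $O(n)$ wires.

Given a $K$-ambiguous OR circuit for this matrix with $s$ wires, replace every OR by a sum. This gives a $k$-local network with $\Gamma\le Kn$ and $P_{uv}\ge1$ on $\Pi$. Theorem 2 yields $\max\{s,n\}\ge n^{2-o(1)}/K$. For $K\le n^{1-\varepsilon}$ and large $n$, the right side exceeds $n$, so it bounds $s$. ∎

## E Proof of Proposition 1

Fix $a\in\{0,\dots,b\}$. We build a linear network that remembers the step taken in each of the first $a$ blocks. It has a gate $(\tau,x,\zeta)$ for each undeleted junction $(\tau,x)$ and each $\zeta\in Z^a$.

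- Gate $(0,x,\zeta)$ copies the input at source $x$.
- In a block $c\le a$, the step $\zeta_c$ gives a wire of weight $1$ between the corresponding gates with tag $\zeta$.
- In a block $c>a$, every step gives such a wire, of weight $1/|Z|$.
- The output at target $y$ averages the gates $(jb,y,\zeta)$ over $\zeta$. All other outputs are zero.

Incoming weights sum to at most one at every gate, so the network is normalized. Every input–output path follows a graph path of length $k$, so it is $k$-local. It has at most $(jb+2)|Q||Z|^{a+1}$ wires, and its sensitivity on every pair of $\Pi$ is
$$|Z|^{-a-j(b-a)}.$$

**(a)** Take $a=\lfloor(1-\varepsilon)b\rfloor$, and store each gate at the right end of its junction. Use one layer for the initial copy, one per step, and one of radius zero for the final average. This stack has reach $k$, width $|Z|^a\le n^{1-\varepsilon}$, and at most $|Q||Z|\le n$ links per layer. It is 1-stable in $\ell_\infty$. Since $2jbd\le k$, the negative logarithm of its sensitivity is at most
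$$\log n+(\varepsilon+1/b)k/2=(\varepsilon/2+o(1))k.$$

**(b)** Here $j=2$. Take $a=\lfloor(\gamma-1)b\rfloor$. By Lemma 1(a), there are at most $n^{\gamma+o(1)}$ wires, and the sensitivity is $|Z|^{a-2b}\ge n^{\gamma-3-o(1)}$. ∎
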